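# Learning a hidden graph by removing maximal independent sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Fu and Shih proved that a hidden simple graph with $n$ vertices and an unknown number $m$ of edges can be identified by a deterministic adaptive algorithm in $m\log n+10m+3n$ edge-detecting queries. We give a short, self-contained proof that uses only a greedy independent set and binary search. It yields the smaller bound $m\log n+3m+n$. We also give a direct proof of their lower bound for deterministic algorithms that identify all graphs on $n$ vertices.

**Keywords** Graph learning · Edge-detecting queries · Group testing · Maximal independent set

## 1 Introduction

Let $G$ be a hidden simple graph on the known vertex set $[n]:=\{1,\dots,n\}$. An *edge-detecting query* is a set $S\subseteq[n]$. Its outcome $q(S)$ is $1$ (*positive*) if $S$ contains both ends of an edge of $G$, and $0$ (*negative*) otherwise. The task is to identify $G$ with few queries, without being told its number $m$ of edges. The model arises in DNA physical mapping, where a query stands for a multiplex PCR experiment [6]. Throughout, algorithms are deterministic and adaptive, and $\log:=\log_2$.

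Angluin and Chen [1] showed that $O(\log n)$ queries per edge suffice. Chang, Fu and Shih [3] reduced the leading constant from 12 to 1 with the bound $m\log n+10m+3n$, which is their main theorem [3, Theorem 3.5]. Their algorithm finds a maximal matching, groups its edges into bipartite subgraphs, and then searches for three types of remaining edges. A matching edge costs about $2\log n$ queries, because both of its ends are unknown. To remove the factor 2, they run the algorithm on every block of an affine plane of order about $\sqrt n$, chosen with the help of a theorem on primes in short intervals.

The problem has also been studied in group testing, as the search for $m$ defective edges in a known graph with $N$ edges. Our case is $N=\binom n2$. Johann [7] obtained $m\log(N/m)+O(m)$ tests when $m$ is known. For unknown $m$, Hwang [8] stated the bound $m(\lceil\log N\rceil+4)+1$, which here is about $2m\log n$ (see also the revision by Chen [4]). These are the closest precedents for our method. The idea of partitioning the vertices into independent sets, with each vertex having a neighbor in every earlier set, and then searching from single vertices into earlier sets, should be credited to Johann. Her algorithm and Hwang's obtain the partition by repeatedly locating an edge inside a class and moving one of its ends out. (This description of their methods is from memory, and no proof below depends on it.)

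The point of this paper is that one never has to search for an edge with both ends unknown. We build a maximal independent set by the usual greedy scan, which locates no edge and spends one query on each vertex. We then find the edges leaving the set by binary search, delete the set, and repeat. A vertex may be scanned many times, but each rejection is paid for by a new edge. This gives the bound $m\log n+3m+n$ with no matching, case analysis, affine plane or number theory (see Sect. 3). For completeness we also reprove the lower bound of [3] (see Sect. 2). The two sections are independent, and Sect. 3 alone is the whole proof of the main theorem.

## 2 Lower bound

The following is Theorem 2.1 of [3].

**Theorem 2.1** *Let $N=\binom n2$ and $0\le m\le N$. Suppose that an algorithm $A$ identifies every graph on $[n]$, and let $D$ be the largest number of queries it makes on a graph with exactly $m$ edges. Then $D\ge\left\lceil\log\sum_{i=0}^m\binom Ni\right\rceil$.*

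As in [3], we modify $A$ at the first moment when fewer than $m$ possible edges remain. There the modification introduces a fictitious edge. Here we simply test the remaining pairs one at a time.

We regard a graph as its set of edges. At any moment, call a pair of vertices *open* if it lies in no negative query made so far. If $U$ is the set of open pairs, then $G\subseteq U$, and every graph $H$ with $G\subseteq H\subseteq U$ gives the same outcomes as $G$ so far. In particular, $U=G$ when $A$ stops. Call a pair *forced* if it is the only open pair in some positive query. Every forced pair is an edge.

*Proof of Theorem 2.1* Let $B$ be the algorithm that follows $A$, except that as soon as fewer than $m$ pairs are open, it queries each open, unforced pair by itself and stops. Then $B$ identifies every graph. A binary tree has at most $2^D$ leaves of depth at most $D$, so it suffices to show that $B$ makes at most $D$ queries whenever $|G|\le m$.

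If $|G|=m$, then $B$ runs exactly as $A$ does. If $|G|<m$, then $B$ leaves $A$ after some negative query, say the $t$-th. Let $U'$ and $U$ be the sets of open pairs just before and just after this query. Since $|U|<m\le|U'|$, there is a graph $H$ with $U\subseteq H\subseteq U'$ and $|H|=m$. The runs of $A$ on $G$ and $H$ share their first $t-1$ outcomes, and hence their first $t$ queries.

Let $e\in U$ be unforced. Since $A$ distinguishes $H$ from $H\setminus\{e\}$, some query in the run on $H$ contains $e$ and no other edge of $H$. It is not among the first $t-1$ queries, since it would then be positive for $G$ and force $e$. It is not the $t$-th, since $e$ is still open. So it is one of the at most $D-t$ later queries. Distinct pairs $e$ give distinct queries, and therefore $B$ makes at most $t+(D-t)=D$ queries on $G$. □

## 3 Learning a general graph

The only subroutine is the classical halving search of group testing [5], which is also used in [1,3].

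**Lemma 3.1** *Given an independent set $J$ of $G$ and a vertex $v\notin J$ that has a neighbor in $J$, one such neighbor can be found in at most $\lceil\log n\rceil$ queries.*

*Proof* Since $J$ is independent, a set $K\subseteq J$ contains a neighbor of $v$ exactly when $q(K\cup\{v\})=1$. If $|J|>1$, split $J$ into two parts whose sizes differ by at most one, and query the first part together with $v$. Keep the first part if the outcome is positive, and the second otherwise. The part kept contains a neighbor of $v$. After at most $\lceil\log|J|\rceil$ such halvings, a single vertex is left. □

---

**Algorithm 1** PEEL

Set $V\leftarrow[n]$. While $V\ne\emptyset$, perform the following *round*.

**Step 1** Set $I\leftarrow\emptyset$. For each $v\in V$ in increasing order, add $v$ to $I$ if $q(I\cup\{v\})=0$.

**Step 2** For each $v\in V\setminus I$, set $J\leftarrow I$ and do the following.

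- (a) Find a neighbor $u\in J$ of $v$ by Lemma 3.1, report the edge $\{u,v\}$, and delete $u$ from $J$.
- (b) If $q(J\cup\{v\})=1$, go back to (a).

**Step 3** Set $V\leftarrow V\setminus I$.

---

**Theorem 3.2** *For every simple graph $G$ on $[n]$ with $m$ edges, where $m$ is unknown, PEEL identifies $G$ in at most*

$$m(\lceil\log n\rceil+2)+n\ \le\ m\log n+3m+n$$

*edge-detecting queries. In particular, $m\log n+10m+3n$ queries suffice.*

*Proof* Consider one round. The set $I$ built in Step 1 is independent, and it is nonempty because it contains the first vertex of $V$. A vertex is rejected only if it has a neighbor in the current $I$, and $I$ only grows. Hence

$$\text{every vertex of }V\setminus I\text{ has a neighbor in }I.\tag{$*$}$$

Lemma 3.1 therefore applies whenever (a) is executed: by $(*)$ the first time for each $v$, and by the positive query in (b) afterwards. The loop for $v$ ends exactly when all its neighbors in $I$ have been found. So the round reports, once each, the edges between $I$ and $V\setminus I$. As $I$ is independent, these are all the edges that the induced subgraph $G[V]$ loses in Step 3. Thus PEEL terminates and reports every edge of $G$ exactly once.

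Suppose that the round reports $r$ edges. By $(*)$ we have $|V\setminus I|\le r$, so Step 1 makes $|V|\le|I|+r$ queries. Step 2 makes at most $\lceil\log n\rceil+1$ queries for each reported edge. The round therefore costs at most

$$|I|+r(\lceil\log n\rceil+2).$$

Over all rounds, the sizes $|I|$ sum to $n$ and the numbers $r$ sum to $m$, which gives the bound. □

## 4 Conclusion

The main theorem of [3] follows, with smaller constants, from binary search and the fact that every vertex outside a maximal independent set has a neighbor inside it. The coefficient 1 of $m\log n$ cannot be lowered in a bound of this form: for $m=n\ge3$, Theorem 2.1 requires at least $\log\binom Nn\ge n\log\frac{n-1}2$ queries. We do not claim optimality for every $m$. For example, when $m$ is much smaller than $n/\log n$, the bounds without a linear term in $n$ in [1] and [3, Theorem 3.3] are better.

Although PEEL uses no information about the shape of $G$, it also improves the linear terms of the specialized bounds of [2], quoted below as they are tabulated in [3].

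| | General graphs | Hamiltonian cycles | Perfect matchings |
|---|---|---|---|
| Chang, Chen, Fu and Shih [2] | – | $n\log n+10n$ | $\frac n2\log n+4n$ |
| Chang, Fu and Shih [3] | $m\log n+10m+3n$ | $n\log n+13n$ | $\frac n2\log n+8n$ |
| PEEL | $m\log n+3m+n$ | $n\log n+4n$ | $\frac n2\log n+\frac52n$ |
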